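# Iterative Reweighted Least Squares for Nuclear Norm Minimization: Linear Convergence Without a Null Space Property

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mohan and Fazel showed that Iterative Reweighted Least Squares (IRLS-1) finds the minimum nuclear norm solution of $\mathcal A(X)=b$ if $\mathcal A$ has the Null Space Property (NSP) and the smoothing parameter tends to zero. Recently Kümmerle, Masak and Stöger obtained linear rates, again under NSP and for low-rank data. In this paper we combine two-sided weights with a new smoothing rule that uses no rank information, and we remove these assumptions. The algorithm converges to the solution set on every instance. For every surjective $\mathcal A$ and almost every $b$ it converges globally at a linear rate, even if the minimizer is not low rank, not sharp, or not unique. The rate is governed by a growth condition on matrix factors, which we show is necessary and sufficient for a uniform linear rate. Under NSP with any constant $\delta<1$, an $m\times n$ low-rank matrix is recovered in $O(n(1-\delta)^{-2})$ iterations per digit globally, and in $O((1-\delta)^{-1})$ iterations per digit asymptotically.**

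## I. Introduction and motivation

The standard convex relaxation of the affine rank minimization problem is

$$
\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&\mathcal A(X)=b,\end{array}\tag{1}
$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ is linear. Without loss of generality, $n\le m$, $\mathcal A$ is surjective and $b\ne0$. IRLS attacks (1) through a sequence of weighted least squares problems.

For diagonal $X$, problem (1) is $\ell_1$ minimization. In that setting Daubechies et al. [7] proved convergence of IRLS and a local linear rate under NSP. Aravkin et al. [2] showed that the smoothing rule of [7] can fail when the NSP constant is near one, and repaired it. A global linear rate under NSP was given in [13].

Matrix versions were introduced by Mohan and Fazel [16], [17] and by Fornasier et al. [11]. The IRLS-1 algorithm of [16] uses the weight $(X^TX+\gamma I)^{-1/2}$ and updates $\gamma$ from $\sigma_{K+1}(X)$, for a rank parameter $K$. Its main guarantee [16, Theorem II.7] assumes NSP of order $2K$ and $\gamma^k\to0$. It concludes, without a rate, that the iterates converge to the minimizer of (1), which then has rank at most $K$.

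The strongest successor we know is due to Kümmerle, Masak and Stöger [12]. Under NSP they prove a global linear rate $1-C/(\eta_1n)$, where $\eta_1$ is the NSP constant of order one. For the harmonic-mean weights of [14] they also prove a majorization property and a dimension-free local rate. For approximately low-rank data, their linear decay is guaranteed down to the level of the low-rank approximation error.

These theorems give linear convergence to the exact minimizer only when $b$ is the image of a matrix of rank at most $K$. If $\mathcal A$ has a nontrivial null space and satisfies NSP of order $K$, then $q\ge2Km>K(m+n-K)$, so such $b$ form a set of measure zero. The proofs also rely on *sharpness*, meaning that the objective grows linearly with the distance to the minimizer. For other $b$ the nuclear norm can be curved along the feasible set, and sharpness fails (Section III).

We keep the harmonic-mean weights, change the smoothing rule, and measure distances between factors instead of matrices. This gives the following results.

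- On every instance the smoothing parameter and the optimality gap tend to zero. For every $\mathcal A$ and all $b$ outside a closed null set, the iterates converge to a minimizer at a global linear rate (Theorem II.10).
- Under NSP the rate is explicit for every $\delta<1$, needs no rank parameter, and is asymptotically dimension-free (Corollary II.11).
- Our growth condition is exact. When it fails, no smoothing rule gives a uniform linear rate with these weights (Theorem II.12).

The growth condition is quadratic growth of a Burer–Monteiro factorization [5]. Its link to strict complementarity is known from Bai et al. [3] and, without uniqueness, from Ding [8]. Generic quadratic growth of semidefinite programs is obtained in [20] by perturbing both the cost and the right-hand side. Here the cost is fixed, so multiple minimizers can persist, and we need growth at all of them, including those of nonmaximal rank.

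Section II describes the algorithm and proves these results. Section III discusses implementation and an example, and Section IV lists open questions.

## II. Two-sided IRLS for nuclear norm minimization

### Notation

Let $\mathcal F(b)$ be the feasible set of (1), $p^*$ its optimal value, and $\Delta(X)=\|X\|_*-p^*$. We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. By duality there is $Y^*=\mathcal A^*(\lambda)$ with $\|Y^*\|\le1$ and $\langle\lambda,b\rangle=p^*$. We call such $\lambda$ and $Y^*$ *dual optimal*.

Let $M=m+n$. For $Y\in\mathbb R^{m\times n}$, and for $F\in\mathbb R^{M\times M}$ with top $m$ rows $F_1$ and bottom $n$ rows $F_2$, put

$$
\hat Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\qquad \pi(F)=2F_1F_2^T,\qquad \Psi(F)=\mathcal A(\pi(F)).
$$

Then $\langle\hat YF,F\rangle=\langle Y,\pi(F)\rangle$ and $\|\pi(F)\|_*\le\|F\|_F^2$.

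Given an SVD $X=\sum_{i=1}^n\sigma_iu_iv_i^T$, let $w_i=(u_i;v_i)/\sqrt2$. A *balanced factor* of $X$ is an $F\in\mathbb R^{M\times M}$ with $FF^T=\sum_i\sigma_iw_iw_i^T$, the positive part of $\hat X$. It is unique up to right multiplication by an orthogonal matrix, and satisfies $\pi(F)=X$ and $\|F\|_F^2=\|X\|_*$. Define

$$
\mathcal O=\{F:\Psi(F)=b,\ \|F\|_F^2=p^*\},\qquad \beta(X)=\min_{F^*\in\mathcal O}\|F-F^*\|_F,
$$

where in the second formula $F$ is any balanced factor of $X$. The set $\mathcal O$ is compact and invariant under right orthogonal multiplication, so $\beta$ is well defined.

### A. The algorithm

We write $\varepsilon=\sqrt\gamma$ and use the smoothed nuclear norm of [16],
$$f_\varepsilon(X)=\operatorname{Tr}(X^TX+\varepsilon^2I)^{1/2}.$$
It is nondecreasing and $n$-Lipschitz in $\varepsilon$, and $f_0(X)=\|X\|_*$. For $X\in\mathcal F(b)$ and $\varepsilon>0$, let

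$$
L=(XX^T+\varepsilon^2I)^{1/2},\quad R=(X^TX+\varepsilon^2I)^{1/2},\quad \mathcal J(Y)=\tfrac12(LY+YR).
$$

The harmonic-mean weight is $\mathcal J^{-1}$, and one IRLS *step* is

$$
X^+=\arg\min_{X'\in\mathcal F(b)}\langle X',\mathcal J^{-1}X'\rangle.\tag{2}
$$

The algorithm in Table I groups steps into rounds of constant smoothing. In it, $\nu(j)$ is the largest integer $\nu$ such that $2^\nu$ divides $j$.

> **Table I. Two-sided IRLS with rank-free smoothing**
>
> Choose $X^0\in\mathcal F(b)$, $t\in(0,1]$, and $\varepsilon_0>0$ with $n\varepsilon_0\ge\Delta(X^0)$. For example, take $t=1$ and $\varepsilon_0=\|X^0\|_*/n$. Set $X=X^0$, $\varepsilon=\varepsilon_0$, $h=0$. For rounds $j=1,2,\dots$:
>
> 1. Set $t_j=t\,2^{-h}j^{1/4}\,2^{-\nu(j)/2}$.
> 2. Repeat $X\leftarrow X^+$ until the total decrease of $f_\varepsilon$ in this round exceeds $6n\varepsilon$, or the last step decreased $f_\varepsilon$ by less than $t_j\varepsilon$.
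> 3. If the total decrease exceeds $6n\varepsilon$, double $\varepsilon$ (an *up round*). Otherwise halve $\varepsilon$ (a *down round*).
> 4. If this is an up round and the previous one was a down round, increase $h$ by one.

Reducing $\varepsilon$ when progress stalls is an idea of Chartrand and Yin [6]. An up round reveals that an earlier reduction was premature, and $h$ then tightens the test. The factor $2^{-\nu(j)/2}$ inserts occasional stricter tests, in the spirit of universal restart schedules [15], [19], [1]. The factor $j^{1/4}$ lets the test relax near the solution.

We denote by $X^k$ the iterate after $k$ steps and by $\varepsilon_k$ the smoothing used in the step from $X^k$. Our error measure is

$$e_k=\Delta(X^k)+n\varepsilon_k.$$

### B. Progress in one step

For the step (2), define

$$
G=XR^{-1},\qquad Y=\mathcal J^{-1}X^+,\qquad Z=Y-G,\qquad d=\langle Z,\mathcal JZ\rangle.
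$$

Since $LX=XR$, we have $\mathcal JG=X$ and $X^+-X=\mathcal JZ$. Optimality in (2) gives $Y\in\operatorname{range}\mathcal A^*$, so $\langle Y,\mathcal JZ\rangle=0$. It follows that

$$
\langle Z,X\rangle=-d,\qquad \langle X^+,\mathcal J^{-1}X^+\rangle=\langle X,\mathcal J^{-1}X\rangle-d.\tag{3}
$$

Also $\|G\|<1$ and $d\ge\varepsilon\|Z\|_F^2$.

The first lemma is the counterpart for $f_\varepsilon$ of the majorization theorem that [12] proves for Huber smoothing. We give a short direct proof.

**Lemma II.1.** $f_\varepsilon(X^+)\le f_\varepsilon(X)-d/2$.

*Proof:* Let $P=\operatorname{diag}(L,R)$. For an arbitrary $X'$, define $P'$ and $G'$ from $X'$ in the same way. Then $(\hat G')^2+\varepsilon^2(P')^{-2}=I$, and hence
$$\operatorname{Tr}P'=2\langle G',X'\rangle+\varepsilon^2\operatorname{Tr}(P')^{-1}.$$
Completing squares gives

$$
\begin{aligned}
2\langle G',X'\rangle&\le\langle X',\mathcal J^{-1}X'\rangle+\tfrac12\operatorname{Tr}\big(P(\hat G')^2\big),\\
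\operatorname{Tr}(P')^{-1}&\le\tfrac12\operatorname{Tr}\big(P(P')^{-2}\big)+\tfrac12\operatorname{Tr}P^{-1}.
\end{aligned}
$$

Both are equalities at $X'=X$. Therefore

$$
2f_\varepsilon(X')+(m-n)\varepsilon=\operatorname{Tr}P'\le\langle X',\mathcal J^{-1}X'\rangle+\tfrac12\operatorname{Tr}(P+\varepsilon^2P^{-1}),
$$

with equality at $X'=X$. Take $X'=X^+$ and use (3). ∎

The next lemma takes the place of the null space estimates in earlier analyses.

**Lemma II.2.** *Let $F$ be a balanced factor of $X\in\mathcal F(b)$, and $F^*$ a nearest point of $\mathcal O$. Put $D=F-F^*$, $S=I-\hat Y$ and $\beta=\beta(X)$. Then*

$$
\|SF\|_F\le\sqrt{n\varepsilon/2}+\sqrt d,\qquad 2\langle SF,D\rangle\le n\varepsilon+2\beta\sqrt d,\tag{4}
$$

$$
\Delta(X)\le n\varepsilon+2\beta\sqrt d+(\|Y\|-1)_+\,\beta^2.\tag{5}
$$

*Proof:* Write $F=\sum_i\sqrt{\sigma_i}\,w_iz_i^T$ with orthonormal $z_i$, and split $S=(I-\hat G)-\hat Z$. First,

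$$
\|\hat ZF\|_F^2=\tfrac12\sum_i\sigma_i\big(\|Zv_i\|^2+\|Z^Tu_i\|^2\big)\le d.\tag{6}
$$

This inequality is where both sides of the weight are needed.

Next, $\hat Gw_i=g_iw_i$ with $g_i=\sigma_i/p_i$ and $p_i=(\sigma_i^2+\varepsilon^2)^{1/2}$. So $(I-\hat G)F=FT$, where $T=\sum_i(1-g_i)z_iz_i^T$ satisfies $0\preceq T\preceq I$. Moreover,

$$
\|FT\|_F^2\le\langle FT,F\rangle=\sum_i\frac{\sigma_i\varepsilon^2}{p_i(p_i+\sigma_i)}\le\frac{n\varepsilon}2.
$$

As $F^*$ is a nearest point, $\operatorname{Tr}(F^TF^*O)$ is maximized over orthogonal $O$ at $O=I$. Thus $F^TF^*$ is symmetric positive semidefinite, and $\langle FT,F^*\rangle\ge0$. This gives $\langle FT,D\rangle\le n\varepsilon/2$, and (4) follows using (6).

Finally, $Y\in\operatorname{range}\mathcal A^*$ and $\Psi(F)=\Psi(F^*)$, so

$$
\Delta(X)=\langle SF,F\rangle-\langle SF^*,F^*\rangle=2\langle SF,D\rangle-\langle SD,D\rangle.
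$$

Since $S\succeq(1-\|Y\|)I$, we obtain (5). ∎

**Definition II.3.** *The pair $(\mathcal A,b)$ has the* Factor Growth Property (FGP) *with constant $\mu\in(0,1]$ if, for all $X\in\mathcal F(b)$,*

$$\Delta(X)\ge\mu\,\beta(X)^2.\tag{7}$$

**Lemma II.4.** *Suppose that $X\in\mathcal F(b)$ satisfies (7) and $\Delta(X)\ge2n\varepsilon$. Then $d\ge\mu^2\varepsilon/32$. If also $\|Y\|\le1+\mu/4$, then $d\ge\mu\Delta(X)/64$.*

*Proof:* If $\|Y\|\le1+\mu/4$, then (5) gives $\Delta\le\Delta/2+2\sqrt{d\Delta/\mu}+\Delta/4$. Hence $d\ge\mu\Delta/64\ge\mu^2\varepsilon/32$. Otherwise $\|Z\|>\mu/4$, so $d\ge\mu^2\varepsilon/16$. ∎

Near the solution set, the stronger bound often holds with no assumption on $Y$. Recall that $b$ is a *regular value* of a smooth map if the derivative is surjective at every preimage of $b$.

**Lemma II.5.** *Assume FGP with constant $\mu$. Suppose that $b$ is a regular value of $\Psi$, or that (1) has a unique minimizer. Then there is $\eta>0$ such that $d\ge\mu\Delta(X)/64$ whenever $X\in\mathcal F(b)$ and $0<2n\varepsilon\le\Delta(X)\le\eta$.*

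*Proof:* Call $(X,\varepsilon)$ *bad* if $X\in\mathcal F(b)$, $0<2n\varepsilon\le\Delta$ and $d<\mu\Delta/64$. By (4) and (7), a bad pair satisfies

$$
\|SF\|_F\le\sqrt\Delta,\qquad 2\langle SF,D\rangle\le\tfrac34\Delta.\tag{8}
$$

Suppose there are bad pairs with $\Delta\to0$. Along them $\beta\to0$.

*Regular value.* The adjoint of the derivative of $\Psi$ at $F$ sends $\lambda$ to $2\hat\Lambda F$, where $\Lambda=\mathcal A^*(\lambda)$. By compactness there is $c>0$ such that $\|\hat\Lambda F\|_F\ge c\|\Lambda\|$ for all $\Lambda\in\operatorname{range}\mathcal A^*$ and all $F$ near $\mathcal O$.

Let $Y^*$ be dual optimal and $S^*=I-\hat Y^*$. Since $0\preceq S^*\preceq2I$, we have $\|S^*F\|_F^2\le2\langle S^*F,F\rangle=2\Delta$. With (8), this gives $c\|Y-Y^*\|\le3\sqrt\Delta$. So $\|Y\|\le1+\mu/4$ for small $\Delta$, contradicting Lemma II.4.

*Unique minimizer.* Let $X^*$ be the minimizer. Every $F\in\mathcal O$ has $\pi(F)=X^*$ and $\|F\|_F^2=\|X^*\|_*$, and is therefore a balanced factor of $X^*$ (the case $H=0$ of Lemma II.6 below). So $\mathcal O$ is a single orbit. Fix $F^*\in\mathcal O$.

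Consider the pairs $(F,\varepsilon)$ such that $F$ is a balanced factor of $\pi(F)$, the pair $(\pi(F),\varepsilon)$ is bad, and $F^*$ is a nearest point of $\mathcal O$ to $F$. They form a semialgebraic set with $(F^*,0)$ in its closure. By the curve selection lemma [4, Prop. 8.1.13], there is a real analytic arc $(F(s),\varepsilon(s))$ that equals $(F^*,0)$ at $s=0$ and lies in this set for small $s>0$.

Let $a\ge1$ be the order of vanishing of $D(s)=F(s)-F^*$, so that $s\dot D=aD+o(\|D\|_F)$. The function $\Delta(s)=\|F(s)\|_F^2-p^*$ is analytic, positive for $s>0$, and $O(s^a)$. Hence $s\dot\Delta\ge(a-o(1))\Delta$.

On the other hand, $\Psi(F(s))=b$ implies $\langle\hat YF,\dot F\rangle=0$. Using (7) and (8),

$$
s\dot\Delta=2\langle SF,s\dot D\rangle=2a\langle SF,D\rangle+o(\Delta)\le\big(\tfrac34a+o(1)\big)\Delta .
$$

This is a contradiction. ∎

### C. When the Factor Growth Property holds

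**Lemma II.6.** *Let $X$ have rank $r$, let $F'\in\mathbb R^{M\times M}$, and put $H=\pi(F')-X$. Then $X$ has a balanced factor $F$ with*

$$
\|F'-F\|_F^2\le\|F'\|_F^2-\|X\|_*+2\sum_{i\le r}\sigma_i(H).
$$

*Proof:* Let $X=U\Sigma V^T$ be a compact SVD, $Q_\pm=(U;\pm V)/\sqrt2$, and $C_\pm=Q_\pm^TF'F'^TQ_\pm$. Then $C_+-C_-=\Sigma+H_0$, where $H_0$ is the symmetric part of $U^THV$. In particular $\|H_0\|_*\le\sum_{i\le r}\sigma_i(H)$.

Write $Q_+^TF'=C_+^{1/2}O$ with $OO^T=I_r$, and let $F=Q_+\Sigma^{1/2}O$. The Powers–Størmer inequality [18] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. It gives

$$
\begin{aligned}
\|F'-F\|_F^2&=\|F'\|_F^2-\operatorname{Tr}C_++\|C_+^{1/2}-\Sigma^{1/2}\|_F^2\\
&\le\|F'\|_F^2-\operatorname{Tr}C_++\operatorname{Tr}C_-+\|H_0\|_*\\
&\le\|F'\|_F^2-\operatorname{Tr}\Sigma+2\|H_0\|_*.\qquad∎
\end{aligned}
$$

We use NSP in the form

$$
\sum_{i\le K}\sigma_i(H)\le\delta\sum_{i>K}\sigma_i(H)\quad\text{for all }H\in\ker\mathcal A.\tag{9}
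$$

The NSP of order $2K$ in [16] implies (9), by choosing the subspace there from the leading singular vectors of $H$.

**Lemma II.7.** *Assume (9) with $\delta<1$, and let $X^*\in\mathcal F(b)$ have rank at most $K$. Put $\mu=(1-\delta)/(1+\delta)$. Then $X^*$ is the unique minimizer, $\Delta(X)\ge\mu\|X-X^*\|_*$ on $\mathcal F(b)$, and FGP holds with constant $\mu$.*

*Proof:* Let $H=X-X^*$, and let $a$ and $c$ be the sums on the left and right of (9). Mirsky's inequality gives

$$
\|X\|_*\ge\sum_i|\sigma_i(X^*)-\sigma_i(H)|\ge\|X^*\|_*+c-a.
$$

Since $a\le\delta c$, we have $c-a\ge\mu(a+c)$. This proves the first two claims, which are standard. Now apply Lemma II.6 to $X^*$, with $F'$ a balanced factor of $X$:

$$
\beta(X)^2\le\Delta+2a\le\Delta+\frac{2\delta}{1-\delta}\Delta=\frac\Delta\mu.\qquad∎
$$

We turn to instances without NSP. Let $\mathcal D=\{\lambda:\|\mathcal A^*(\lambda)\|\le1\}$. For $\lambda\in\mathcal D$ and $\Lambda=\mathcal A^*(\lambda)$, define the linear spaces

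$$
\mathcal E_\lambda=\{F:\hat\Lambda F=F\},\qquad \mathcal V_\lambda=\operatorname{span}\Psi(\mathcal E_\lambda).
$$

Let $\Psi_\lambda:\mathcal E_\lambda\to\mathcal V_\lambda$ be the restriction of $\Psi$.

**Lemma II.8.** *If $b$ is a regular value of $\Psi_\lambda$ for some dual optimal $\lambda$, then FGP holds. In particular, it holds if the minimizer $X^*$ is unique and strictly complementary, meaning that some dual optimal $Y^*$ has exactly $\operatorname{rank}X^*$ singular values equal to one.*

The second statement is a form of results in [3], [8]. We include it for completeness.

*Proof:* Suppose that FGP fails. Then there are feasible $X_i$ with $\beta_i=\beta(X_i)>0$ and $\Delta_i/\beta_i^2\to0$, where $\Delta_i=\Delta(X_i)$. Since $\mathcal O=-\mathcal O$,

$$\beta(X)^2\le\|X\|_*+p^*=\Delta(X)+2p^*,\tag{10}$$

so $\Delta_i\to0$. Pass to a subsequence along which balanced factors $F^{(i)}$ of $X_i$ converge to some $\bar F\in\mathcal O$.

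Let $Y^*=\mathcal A^*(\lambda)$ and $S^*=I-\hat Y^*\succeq0$. We have $\langle S^*F^{(i)},F^{(i)}\rangle=\Delta_i$. So the orthogonal projection $\tilde F^{(i)}$ of $F^{(i)}$ onto $\mathcal E_\lambda$ is within $O(\sqrt{\Delta_i})$ of $F^{(i)}$. Consequently $\bar F\in\mathcal E_\lambda$ and $\|\Psi_\lambda(\tilde F^{(i)})-b\|=O(\sqrt{\Delta_i})$.

The map $\Psi_\lambda$ is a submersion at $\bar F$. By the implicit function theorem, there is a point $F\in\Psi_\lambda^{-1}(b)$ within $O(\sqrt{\Delta_i})$ of $\tilde F^{(i)}$. Every such point lies in $\mathcal O$, because
$$\|F\|_F^2=\langle\hat Y^*F,F\rangle=\langle\lambda,b\rangle=p^*.$$
Thus $\beta_i^2=O(\Delta_i)$, a contradiction.

For the second statement, let $r=\operatorname{rank}X^*$. Then $\mathcal E_\lambda=\{QB:B\in\mathbb R^{r\times M}\}$, where the columns of $Q$ form a basis of $\ker S^*$. The map $\Psi_\lambda$ is $B\mapsto BB^T$ followed by a linear surjection from the symmetric $r\times r$ matrices onto $\mathcal V_\lambda$. If $\Psi(QB)=b$, then $\pi(QB)=X^*$, so $B$ has rank $r$. At such $B$ the map $B\mapsto BB^T$ is a submersion. ∎

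The next proof applies Sard's theorem on each normal cone of $\mathcal D$. It then counts dimensions through Minty's parametrization, a device used for semialgebraic problems in [10].

**Lemma II.9.** *For every $\mathcal A$ there is a closed semialgebraic set $\mathcal B\subset\mathbb R^q$ of dimension less than $q$ with the following property. For all $b\notin\mathcal B$, FGP holds and $b$ is a regular value of $\Psi$.*

*Proof:* We use standard facts on semialgebraic dimension [9, Ch. 4]. It is preserved by closure and by injective semialgebraic maps, and is not increased by projection. If all fibers of a set over a base $\mathcal D'$ have dimension $i$ (at most $i$), then the set has dimension $\dim\mathcal D'+i$ (at most $\dim\mathcal D'+i$).

Define

$$
\begin{aligned}
\Gamma&=\{(\lambda,c):\lambda\in\mathcal D,\ c\in\Psi(\mathcal E_\lambda)\},\\
\Gamma'&=\{(\lambda,c)\in\Gamma:c\text{ is a critical value of }\Psi_\lambda\},\\
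\mathcal D_i&=\{\lambda\in\mathcal D:\dim\mathcal V_\lambda=i\}.
\end{aligned}
$$

These sets are semialgebraic by the Tarski–Seidenberg theorem.

If $c=\Psi(F)$ with $F\in\mathcal E_\lambda$, then $\langle c,\lambda'\rangle\le\|F\|_F^2=\langle c,\lambda\rangle$ for every $\lambda'\in\mathcal D$. Hence $\langle c-c',\lambda-\lambda'\rangle\ge0$ for any two points of $\Gamma$. It follows that $(\lambda,c)\mapsto\lambda+c$ is injective on $\Gamma$, so $\dim\Gamma\le q$.

The set $\{FF^T:F\in\mathcal E_\lambda\}$ is a face of the positive semidefinite cone. Its linear image $\Psi(\mathcal E_\lambda)$ is a convex cone spanning $\mathcal V_\lambda$, and so has dimension $\dim\mathcal V_\lambda$. Therefore $\dim\mathcal D_i+i\le q$ for each nonempty $\mathcal D_i$.

By Sard's theorem, the fiber of $\Gamma'$ over $\lambda\in\mathcal D_i$ has dimension at most $i-1$, and it is empty if $i=0$. Thus $\dim\Gamma'\le q-1$. The critical values of $\Psi$ also form a semialgebraic set of dimension at most $q-1$. Let $\mathcal B$ be the closure of the union of this set with the projection of $\Gamma'$ onto the $c$ coordinate, and apply Lemma II.8. ∎

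### D. Convergence

We can now prove the main result.

**Theorem II.10.** *For any initialization allowed in Table I, the following hold.*

*(a) For every $(\mathcal A,b)$, we have $e_k\to0$. Thus $\varepsilon_k\to0$, and the distance from $X^k$ to the solution set of (1) tends to zero.*

*(b) Assume FGP with constant $\mu$, and let $0<\xi\le1$. Then $e_k\le\xi n\varepsilon_0$ for all*

$$
k\ge Cn\Big(\frac1t+\frac1{\mu^2}\Big)\Big(1+\log\frac1\xi+\frac{t^4}{\mu^8}\Big),\tag{11}
$$

*where $C$ is an absolute constant. Moreover, $X^k$ converges R-linearly to a minimizer.*

*(c) If, in addition to FGP, the minimizer is unique or $b$ is a regular value of $\Psi$, then*
$$\limsup_{k\to\infty} e_k^{1/k}\le2^{-\mu/3073}.$$

*(d) For every $\mathcal A$ and every $b$ outside the closed null set $\mathcal B$, the conclusions of (b) and (c) hold for some $\mu=\mu(\mathcal A,b)>0$.*

*Proof:* Let $\bar\varepsilon_j$ be the smoothing in round $j$. Let $E_j$ and $h_j$ be the values of $f_{\bar\varepsilon_j}(X)-p^*$ and $h$ at the start of that round. Put

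$$
\Phi_j=E_j+n\bar\varepsilon_j,\qquad a_j=t\,2^{-h_j}j^{1/4},
$$

so that $t_j=a_j2^{-\nu(j)/2}$. Let $\ell_j$ be the least integer $\ell\ge0$ with $E_j\le6n\bar\varepsilon_j2^\ell$. Since $E_1\le2n\varepsilon_0$, we have $\ell_1=0$.

*Step 1: facts valid on every instance.* Each step of round $j$ except the last decreases $f_{\bar\varepsilon_j}$ by at least $t_j\bar\varepsilon_j$. Together these steps decrease it by at most $6n\bar\varepsilon_j$. So round $j$ has at most

$$1+6n\,2^{\nu(j)/2}/a_j\tag{12}$$

steps. We will sum (12) using

$$\sum_{j\le J}2^{\nu(j)/2}\le J\sum_{\nu\ge0}2^{-\nu/2}\le4J.\tag{13}$$

In a down round, Lemma II.1 gives $E_{j+1}\le E_j$, so $\ell_{j+1}\le\ell_j+1$. An up round requires $E_j>6n\bar\varepsilon_j$, that is, $\ell_j\ge1$. It gives $E_{j+1}\le E_j-5n\bar\varepsilon_j$ and $\ell_{j+1}\le\ell_j-1$. In both cases,

$$\Phi_{j+1}\le\Phi_j-n\bar\varepsilon_j/2.\tag{14}$$

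Also $e_k\le\Phi_j$ whenever the step from $X^k$ belongs to round $j$ or a later round.

In Steps 2 and 3 we assume only that (7) holds at all the iterates.

*Step 2: the cost of $J$ rounds.* Let $t_*=\mu^2/64$, and call a down round *safe* if $t_j\le t_*$. By Lemma II.1, the last step of a safe round has $d<\mu^2\bar\varepsilon_j/32$. By Lemma II.4, that step starts from a point with $\Delta<2n\bar\varepsilon_j$. Hence $E_{j+1}\le3n\bar\varepsilon_j=6n\bar\varepsilon_{j+1}$, and $\ell_{j+1}=0$.

If $h$ increases in round $j$, then round $j-1$ was therefore an unsafe down round. So $a_{j-1}>t_*$ and $a_{j+1}\ge a_{j-1}/2>t_*/2$. In all other rounds $a_{j+1}\ge a_j$. Thus $a_j\ge\min\{t,t_*/2\}$ for all $j$. By (12) and (13), the first $J$ rounds use at most

$$J+\frac{24nJ}{\min\{t,t_*/2\}}\tag{15}$$

steps.

*Step 3: the error after $J$ rounds.* Divide the down rounds among the first $J$ rounds into maximal consecutive blocks, numbered $i=0,1,\dots$. In block $i$ we have $h=i$. So a round $j$ of that block is safe as soon as

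$$2^{\nu(j)}\ge x_i:=4^{-i}(t/t_*)^2\sqrt J.$$

This inequality holds at every multiple of the least power $2^\nu\ge x_i$ with $\nu\ge0$. Consequently, any run of consecutive unsafe rounds in block $i$ has length less than $2x_i$. Safe rounds reset $\ell$ to zero, so the net increase of $\ell$ across block $i$ is at most $2x_i$.

Let $N_\uparrow$ be the number of up rounds among the first $J$. Each lowers $\ell$ by at least one, so

$$
\ell_{J+1}+N_\uparrow\le\sum_{i\ge0}2x_i\le3(t/t_*)^2\sqrt J.
$$

Since $\bar\varepsilon_{J+1}=2^{2N_\uparrow-J}\varepsilon_0$, we conclude that

$$
\Phi_{J+1}\le7n\bar\varepsilon_{J+1}2^{\ell_{J+1}}\le7n\varepsilon_0\,2^{-J+6(t/t_*)^2\sqrt J}.\tag{16}
$$

*Proof of (b).* For $J\ge144(t/t_*)^4$, the right side of (16) is at most $7n\varepsilon_02^{-J/2}$. Combining this with (15) gives (11).

By Lemma II.1, $d\le2e_k$ at step $k$. The operator norm of $\mathcal J$ is at most $\|X^k\|+\varepsilon_k\le p^*+\Phi_1$. Hence

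$$\|X^{k+1}-X^k\|_F^2=\|\mathcal JZ\|_F^2\le2(p^*+\Phi_1)e_k.$$

The increments decay geometrically, so $X^k$ converges R-linearly. Its limit is feasible and has $\Delta=0$.

*Proof of (a).* By (14), $\bar\varepsilon_j\to0$ and $\Phi_j$ decreases to some $\Phi_\infty\ge0$. Suppose that $\Phi_\infty>0$. If the step from $X^k$ lies in round $j$, then $\Phi_{j+1}\le\Delta(X^k)+4n\bar\varepsilon_j$. So $\liminf_k\Delta(X^k)>0$.

By (10), and because $\beta=0$ wherever $\Delta=0$, inequality (7) then holds at all iterates for some $\mu>0$. Now (16) gives $\Phi_\infty=0$, a contradiction. Thus $e_k\to0$. The iterates are bounded, and all their cluster points are minimizers.

*Proof of (c).* From some round on, all iterates have $\Delta\le\eta$, with $\eta$ as in Lemma II.5. At such iterates, $\Delta\ge2n\varepsilon$ implies $d/2\ge t'\varepsilon$, where $t'=\mu n/64$. So in late rounds the argument of Step 2 applies with $t'$ in place of $t_*$.

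If $h$ increases infinitely often, that argument gives $a_j\ge t'/2$ for all large $j$. If not, then $a_j\to\infty$ and the same bound holds. By (12) and (13), the first $J$ rounds use at most

$$O(1)+J+48nJ/t'\le O(1)+3073J/\mu$$

steps. By (16), $\Phi_{J+1}\le2^{-J+o(J)}$, and (c) follows.

Part (d) follows from Lemma II.9. ∎

Combining the theorem with Lemma II.7 covers the setting of [16].

**Corollary II.11.** *Assume (9) with any $\delta<1$, and let $X^*\in\mathcal F(b)$ have rank at most $K$. Put $\mu=(1-\delta)/(1+\delta)$. For every $t\in(0,1]$, we have $\|X^k-X^*\|_*\le e_k/\mu$, the bound (11) holds, and*

$$\limsup_{k\to\infty}\|X^k-X^*\|_*^{1/k}\le2^{-\mu/3073}.$$

*For $t=\mu^2$, the iteration count (11) is $O\big(n(1-\delta)^{-2}(1+\log(1/\xi))\big)$.*

The default $t=1$ uses neither $K$ nor $\delta$. It adds $O(n\mu^{-10})$ steps to the bound, independently of $\xi$. In this NSP setting the results of [12] retain two advantages: their global factor improves when $\eta_1$ is small, and their local rate comes with an explicit neighborhood.

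### E. Necessity of the Factor Growth Property

**Theorem II.12.** *The following are equivalent.*

*(i) The pair $(\mathcal A,b)$ has FGP.*

*(ii) There are $C_0>0$ and $\theta\in(0,1)$ such that, for every nonoptimal $X^0\in\mathcal F(b)$, some positive sequence $(\varepsilon_k)$ makes the iteration (2) satisfy $e_k\le C_0\theta^k\Delta(X^0)$ for all $k\ge0$.*

*Proof:* Assume (i), and run Table I with $t=\mu^2$ and $n\varepsilon_0=\Delta(X^0)$. Then (ii) follows from (11) and $e_k\le\Phi_1\le3\Delta(X^0)$.

For the converse, we show that one step cannot reduce $\beta$ by much. Let $e=\Delta(X)+n\varepsilon$, so that $d\le2e$. Let $F$ be a balanced factor of $X$, and put $F'=F+\frac12\hat ZF$. By (3) and (6),

$$
\|F'-F\|_F^2\le e/2,\qquad \|F'\|_F^2\le\|X\|_*-d+d/4\le\|X\|_*.
$$

Let $L_0=(XX^T)^{1/2}=2F_1F_1^T$ and $R_0=(X^TX)^{1/2}=2F_2F_2^T$. Expanding $\pi(F')$ and using $X^+=X+\mathcal JZ$ gives

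$$
X^+-\pi(F')=\tfrac12\big((L-L_0)Z+Z(R-R_0)\big)-\tfrac14\pi(\hat ZF).
$$

Both $\|L-L_0\|$ and $\|R-R_0\|$ are at most $\varepsilon$, and $\|Z\|_*\le\sqrt{nd/\varepsilon}$. Hence

$$\|X^+-\pi(F')\|_*\le\sqrt{n\varepsilon d}+d/4\le2e.$$

By Lemma II.6 and $\|X^+\|_*\ge p^*$, some balanced factor $F^+$ of $X^+$ satisfies $\|F'-F^+\|_F^2\le\Delta(X)+4e\le5e$. Therefore

$$\beta(X)\le\beta(X^+)+3\sqrt e.$$

Under (ii), balanced factors of the $X^k$ are bounded and all their cluster points lie in $\mathcal O$. So $\beta(X^k)\to0$. Summing over the steps,

$$
\beta(X^0)\le3\sum_{k\ge0}\sqrt{e_k}\le\frac{3\sqrt{C_0\Delta(X^0)}}{1-\sqrt\theta}.
$$

This holds for every nonoptimal feasible $X^0$, which proves (i). ∎

## III. Algorithm implementation and an example

### A. Computing a step

The weight $\mathcal J^{-1}$ need not be formed. One solves the positive definite system $\mathcal A\mathcal J\mathcal A^*\lambda=b$ and sets $X^+=\mathcal J\mathcal A^*\lambda$. One SVD of $X^+$ gives both $f_\varepsilon(X^+)$ and the next $L$ and $R$. The rule in Table I uses only these function values, so it requires no extra linear solves. The factors and $\beta$ appear only in the analysis.

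### B. A family of $2\times2$ problems

For $c\ge0$, let the feasible set be the line

$$
X(s)=\begin{bmatrix}1-s&s\\-s&c+s\end{bmatrix},\qquad s\in\mathbb R.
$$

Here $\mathcal A$ is fixed and $c$ changes only $b$. A direct calculation gives

$$\|X(s)\|_*=\max\Big\{\sqrt{(1+c)^2+4s^2},\ |1-c-2s|\Big\}.$$

So $X(0)$ is the unique minimizer, and $Y^*=I$ is dual optimal.

For $c>0$ we have $\Delta(X(s))=O(s^2)$. The minimizer is not sharp, so arguments based on sharpness do not apply. It is strictly complementary, however, and Lemma II.8 and Theorem II.10 give global linear convergence.

For $c=0$ and $0<s\le1/2$, we have $\Delta(X(s))\le2s^2$. Every element of $\mathcal O$ has rank one, so

$$
\beta(X(s))^2\ge\sigma_2(X(s))=\tfrac12\big(\sqrt{1+4s^2}-1+2s\big)\ge s.
$$

Thus FGP fails, and by Theorem II.12 no smoothing rule achieves the uniform linear rate in (ii). Some exceptional set of data is therefore unavoidable in Theorem II.10(d).

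## IV. Summary and future work

We gave a rank-free smoothing rule under which two-sided IRLS solves every instance of nuclear norm minimization. The convergence is uniformly linear exactly when the Factor Growth Property holds. This property follows from the usual NSP and low-rank assumptions, with the explicit constant $(1-\delta)/(1+\delta)$. Unlike those assumptions, it holds for every measurement map and almost every data vector.

The generic result does not quantify $\mu$, which may be small and may depend on the dimensions. Lower bounds on $\mu$ for noisy random measurements would turn it into a complexity estimate. It would also be useful to find an explicit neighborhood in Lemma II.5, to reduce the additive cost of not knowing $\mu$, and to test the rule numerically.
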